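# A Short Proof of the Density Approximation Rates for Independent Matchers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint density of two independent matching scores can be learned from $n$ samples by a two-dimensional kernel method, or by multiplying two one-dimensional kernel approximations. A theorem of Tulyakov and Govindaraju states that the mean integrated squared errors have orders $n^{-2p/(2p+2)}$ and $n^{-2p/(2p+1)}$ respectively. We replace their term-by-term estimates with one identity, which gives the upper and lower bounds together. We assume kernels of order $p$, optimal nonrandom windows, and bounded densities with square integrable $p$-th derivatives. Square integrability is implicit in the original theorem, and we show that it is necessary.

## 1 Introduction

A Bayesian combination of biometric matchers compares the joint densities of genuine and impostor scores, and both have to be learned from data. When the scores are independent within each class, we can learn one density per matcher and multiply the results. Tulyakov and Govindaraju [1] showed that this product converges at the one-dimensional rate, while a direct approximation converges at the slower two-dimensional rate.

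Their proof follows the errors of the factors through the multiplication. Can this step be avoided? In this paper we show that it can. The product has the same mean as an ordinary two-dimensional kernel approximation, so its bias is already known. Its variance is known exactly, because second moments of independent factors multiply. Adding the two gives the theorem. Section 3.2 contains this argument, and Section 3.1 proves the textbook facts on kernel methods that it uses.

## 2 Previous Work

The proof in [1] quotes the kernel rate $n^{-2p/(2p+d)}$ for $d=1,2$ from [2]. It then expands the squared error of the product into six terms and treats each separately, three of them by the Cauchy–Schwarz inequality. The shortest alternative known to us is the telescoping formula

$$\hat f_1\hat f_2-f_1f_2=(\hat f_1-f_1)\hat f_2+f_1(\hat f_2-f_2),$$

followed by the triangle inequality and a bound on the norm of $\hat f_2$. Lepski [3, (4.6)] uses the corresponding sup-norm inequality for density estimation under independence.

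Both arguments bound the error only from above. The matching lower bound cannot follow from the errors of the factors alone: the approximations $(1+\delta)f_1$ and $f_2/(1+\delta)$ have squared errors of order $\delta^2$, yet their product is exact. Either proof therefore needs a second argument to determine the order of the error. Our identity has only nonnegative terms, so it replaces both steps.

The ingredients are known. The variance formula for independent products is classical; see Goodman [4]. The closest idea is that of Kuntz, Crucinio and Johansen [5], who show in Monte Carlo integration that multiplying empirical marginals preserves the mean and reduces the variance. Nishida [6] obtains asymptotic bias and variance expansions for products of kernel approximations when $p=2$, allowing dependent coordinates. The Fourier treatment of kernel errors goes back to Watson and Leadbetter [7]; see also [8]. Our contribution is the short derivation of the two-sided theorem, in which the bias of the product is taken from the two-dimensional half of the same theorem.

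## 3 Approximating Densities of Independent Scores

We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the maximum norm of a vector. The relation $a\asymp b$, written $a\sim b$ in [1], means that $a/b$ lies between two positive constants for all large $n$. Constants may depend on the densities and kernels. We fix an integer $p\ge1$ and put $r_d=n^{-2p/(2p+d)}$.

For a random approximation $\hat f$ of a density $f$, let

$$B=\|E\hat f-f\|^2,\qquad V=E\|\hat f-E\hat f\|^2,\qquad S=\|E\hat f\|^2 .$$

Since $\hat f-E\hat f$ has mean zero,

$$MISE(\hat f)=E\|\hat f-f\|^2=B+V,\qquad E\|\hat f\|^2=S+V. \tag{1}$$

**Definition 1.** *A real function $K\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ is a kernel of order $p$ if $\int K=1$, $\int|u|^p|K(u)|\,du<\infty$, all its moments of degrees $1,\dots,p-1$ vanish, and $\int u_j^pK(u)\,du\ne0$ for every $j$.*

This is the usual meaning of a kernel method that uses $p$ derivatives. For example, the normal kernel has order 2. If $K_1$ and $K_2$ have order $p$, so does $K_1(x)K_2(y)$, because its moments are products of theirs.

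Given independent samples $Z_1,\dots,Z_n$ from $f$ and nonrandom windows $h=(h_1,\dots,h_d)\in(0,\infty)^d$, the kernel approximation is

$$\hat f(z)=\frac1n\sum_{l=1}^nK_h(z-Z_l),\qquad K_h(u)=\frac{K(u_1/h_1,\dots,u_d/h_d)}{h_1\cdots h_d}.$$

We call the windows *optimal* if they minimize $MISE(\hat f)$, exactly or up to a constant factor.

Smoothness enters through the characteristic function $\varphi$ of $f$:

$$\int(1+|t|)^{2p}|\varphi(t)|^2dt<\infty. \tag{2}$$

For a bounded, $p$ times differentiable density on the line, (2) is the standard Fourier form of the condition $f^{(p)}\in L^2$. If $f_1$ and $f_2$ satisfy (2), so does $f_1(x)f_2(y)$, since $1+|t|\le(1+|t_1|)(1+|t_2|)$.

### 3.1 Classical Properties of Kernel Approximations

Here we prove the rates that [1] quotes, together with the bias and variance estimates behind them. A reader who knows these may go directly to Lemma 1. Let $f$ satisfy (2), let $K$ have order $p$, and put $k(t)=\int e^{it\cdot u}K(u)\,du$, $ht=(h_1t_1,\dots,h_dt_d)$ and $m=\min(1,|h|)$.

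*Bias.* The mean $E\hat f$ is the convolution of $K_h$ and $f$, so Plancherel's theorem gives

$$B=(2\pi)^{-d}\int|k(ht)-1|^2|\varphi(t)|^2dt. \tag{3}$$

We claim that, uniformly in $h$,

$$B\asymp m^{2p}. \tag{4}$$

The function $k$ is bounded and continuous. By Taylor's formula, $k(t)=1+P(t)+o(|t|^p)$ at the origin, where $P$ is a homogeneous polynomial of degree $p$ in which every $t_j^p$ has a nonzero coefficient. Hence $|k(ht)-1|\le Cm^p(1+|t|)^p$, and (2) gives the upper bound.

Suppose that $B/m^{2p}\to0$ along a sequence of windows. Pass to a subsequence with $|h|\to H\in[0,\infty]$ and $h/|h|\to a$, and choose $j$ with $a_j=1$. Then $(k(ht)-1)/m^p$ converges almost everywhere to

$$P(at)\ \text{ if }H=0,\qquad \frac{k(Hat)-1}{\min(1,H)^p}\ \text{ if }0<H<\infty,\qquad -1\ \text{ if }H=\infty,$$

the last by the Riemann–Lebesgue lemma. Each limit is continuous and is nonzero at all sufficiently small nonzero points of the $j$-th axis. The same holds for $\varphi$. Fatou's lemma gives $\liminf B/m^{2p}>0$, a contradiction. This proves (4).

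*Variance.* Since $\hat f$ averages $n$ independent translates of $K_h$,

$$V=\frac{\|K_h\|^2-S}{n}=\frac{\|K\|^2}{nh_1\cdots h_d}-\frac Sn. \tag{5}$$

Here $S=(2\pi)^{-d}\int|k(ht)\varphi(t)|^2dt$ is bounded in $h$, and it tends to $\|f\|^2$ as $h\to0$ by dominated convergence.

*Windows.* Put $b=n^{-1/(2p+d)}$ and $Q=m^{2p}+1/(nh_1\cdots h_d)$. The first term of $Q$ is at least $r_d$ when $|h|\ge b$, and the second is at least $r_d$ when $|h|\le b$. As $S/n=o(r_d)$, equations (1), (4) and (5) give $MISE(\hat f)\asymp Q$ uniformly in $h$. The choice $h_1=\dots=h_d=b$ gives $Q=2r_d$, so optimal windows have $Q\asymp r_d$. This forces $|h|=O(b)$ and $h_1\cdots h_d\ge cb^d$ for some $c>0$, hence $h_j\asymp b$ for every $j$. We collect these facts.

**Lemma 1.** *Let $f$ satisfy (2) and let $K$ have order $p$.*

*(a) For any windows tending to zero, $B\asymp|h|^{2p}$ and $S\to\|f\|^2$.*

*(b) For optimal windows, every $h_j\asymp n^{-1/(2p+d)}$ and $V\asymp MISE(\hat f)\asymp r_d$.*

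### 3.2 Error of the Product of Approximations

Let $(X_l,Y_l)$, $1\le l\le n$, be independent samples from $f_{12}(x,y)=f_1(x)f_2(y)$. Build $\hat f_1$ from the $X_l$ and $\hat f_2$ from the $Y_l$, with kernels $K_1,K_2$ of order $p$ and windows $h_1,h_2$. Denote their quantities $S,V$ by $S_i,V_i$, and write $\hat f_1\hat f_2$ for $\hat f_1(x)\hat f_2(y)$. Let $\tilde f$ be the two-dimensional approximation with kernel $K_1(x)K_2(y)$ and these same windows.

By independence,

$$E(\hat f_1\hat f_2)=E\hat f_1\,E\hat f_2=E\tilde f,\qquad E\|\hat f_1\hat f_2\|^2=(S_1+V_1)(S_2+V_2).$$

Thus the product has squared bias $B(\tilde f)$ and, by (1), variance $(S_1+V_1)(S_2+V_2)-S_1S_2$. That is,

$$\boxed{MISE(\hat f_1\hat f_2)=B(\tilde f)+S_2V_1+S_1V_2+V_1V_2.} \tag{6}$$

Now let $f_1,f_2$ satisfy (2), and let each $h_i$ be optimal for $\hat f_i$. Lemma 1 with $d=1$ gives $h_i\asymp n^{-1/(2p+1)}$, $V_i\asymp r_1$ and $S_i\asymp1$. Lemma 1(a) with $d=2$ gives $B(\tilde f)\asymp r_1$. So the first three terms of (6) have order $r_1$, and the last has order $r_1^2$. The rate of a direct approximation $\hat f_{12}$, with any kernel of order $p$ and its own optimal windows, is Lemma 1(b) with $d=2$. This completes the proof of the theorem of [1].

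**Theorem 1.** *Let two independent scores have bounded, $p$ times differentiable densities $f_1,f_2$ with square integrable $p$-th derivatives. Let $\hat f_1$, $\hat f_2$ and $\hat f_{12}$ approximate $f_1$, $f_2$ and their joint density from $n$ independent samples, each with a kernel of order $p$ and optimal nonrandom windows. Then*

$$MISE(\hat f_1\hat f_2)\asymp n^{-\frac{2p}{2p+1}},\qquad MISE(\hat f_{12})\asymp n^{-\frac{2p}{2p+2}}.$$

Under the same assumptions, the proof applies to any fixed number $M$ of mutually independent scores. The variance of the product becomes $\prod_i(S_i+V_i)-\prod_iS_i\asymp r_1$, its squared bias is still of order $r_1$, and the direct method has error of order $r_M$.

Identity (6) also shows exactly what independence saves. By (5), the variance of $\tilde f$ is $\big((S_1+nV_1)(S_2+nV_2)-S_1S_2\big)/n$. Hence for every $n$ and all windows,

$$MISE(\tilde f)-MISE(\hat f_1\hat f_2)=(n-1)V_1V_2.$$

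## 4 Necessity of the Smoothness Assumption

The statement in [1] mentions only boundedness and differentiability, and leaves square integrability implicit in the quoted kernel rates. We now check that making it explicit excludes no case in which the conclusion is true. The argument is the usual saturation argument of approximation theory, and the proof of Theorem 1 does not depend on it.

Assume only that $f_1,f_2$ are bounded, and hence in $L^2$. Equations (3), (5), (6), the limit of $S$ and the lower bound in (4) remain valid, since they did not use smoothness. Suppose that some windows give $MISE(\hat f_1\hat f_2)=O(r_1)$ along a sequence $n\to\infty$, and put $b=n^{-1/(2p+1)}$.

Every term of (6) is then $O(r_1)$. The first term gives $|h|=O(b)$, so $S_i\to\|f_i\|^2>0$. The next two give $V_i=O(r_1)$, and (5) yields $h_i\asymp b$. Pass to a subsequence on which both ratios $h_i/b$ converge. Dividing (3) for $\tilde f$ by $b^{2p}=r_1$ and applying Fatou's lemma, we get

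$$\iint|c_1s^p+c_2t^p|^2\,|\varphi_1(s)|^2|\varphi_2(t)|^2\,ds\,dt<\infty$$

with $c_1,c_2\ne0$, where $\varphi_i$ is the characteristic function of $f_i$. Since $\varphi_2\neq0$ near the origin, there is a $t$ for which $\varphi_2(t)\ne0$ and the integral over $s$ is finite. As $\varphi_1\in L^2$, it follows that $s^p\varphi_1(s)\in L^2$. The same argument applies to $\varphi_2$, and we obtain the following converse.

**Proposition 1.** *Let two independent scores have bounded densities, and let the kernels have order $p$. If nonrandom windows give $MISE(\hat f_1\hat f_2)=O(n^{-2p/(2p+1)})$ along a sequence $n\to\infty$, then both densities satisfy (2), and $h_1\asymp h_2\asymp n^{-1/(2p+1)}$ along that sequence.*

By (4) and (6), such windows give an error of order at least $r_1$. Tuning the windows jointly for the product therefore cannot improve the order in Theorem 1.

Condition (2) is not automatic. The density $f(x)=ce^{-x^2}(2+\sin e^{x^2})$, with $c$ a normalizing constant, is bounded and infinitely differentiable. Its derivative $2cx\cos e^{x^2}-2xf(x)$ is not in $L^2$, so (2) fails for every $p\ge1$. By Proposition 1, the theorem would be false without square integrability.

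## 5 Conclusion

For independent scores, a product of kernel approximations has the bias of a two-dimensional approximation and a variance determined by its one-dimensional factors. For kernels of order $p$ and optimal nonrandom windows, this observation reduces the theorem of [1], lower bound included, to the classical bias and variance estimates. The smoothness condition needed for these estimates is also necessary for the theorem.
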